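# Exact Rate–Performance Tradeoff for Distributed Estimation and Tracking over Tree-Structured Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how accurately a network with rate-limited links can estimate a regression vector when the noise is a Gaussian Markov random field (GMRF). The regressors are independent, Gaussian and observed locally, and the statistics are known. For a tree network of any size, with respect to which the noise is Markov, we determine the best mean-square deviation (MSD) of any interactive strategy at all positive link rates. The result is exact to first order, both for a fixed vector observed for a long time and for a slowly drifting autoregressive vector. With one sensor per node, each neighbor contributes a separate information gain, and $r$ bits per sample from that neighbor recover the fraction $1-4^{-r}$ of it. For arbitrary fields we obtain bounds rather than a formula. They show that, on a tree network, the high-rate exponent of the excess MSD is set by the ranks of off-diagonal blocks of the precision matrix.

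**Index Terms—** Adaptive networks, correlated noise, Gaussian Markov random fields, multiterminal estimation, Fisher information, tracking.

## I. Introduction

We consider a network whose nodes collect noisy linear measurements of a common vector and must estimate it by exchanging messages with their neighbors. For spatially independent noise, diffusion strategies [1], [2] and consensus-plus-innovations strategies [3] can match a centralized processor. Many variants reduce their communication load, e.g., [4]–[6].

Spatially correlated noise offers a further gain, because a node can cancel part of its own noise using the residuals of its neighbors. Di Lorenzo [7] introduced diffusion algorithms that exploit this when the noise is a GMRF. They send an unquantized measurement and a full regression vector over every dependency edge at every time, and they require the communication graph to contain the dependency graph. That work leaves two questions. How much of the gain can any algorithm obtain from a given number of bits? Which properties of the network are really needed?

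These questions belong to multiterminal estimation, initiated by Zhang and Berger [8] and developed by Ahlswede and Burnashev [9] and by Han and Amari [10]. For dependent observations and positive rates, that literature mainly provides achievable bounds, and optimality has proved difficult even for two binary sources [11]. The interactive lower bounds of [12], [13] concern nodes whose data are independent given the parameter.

Three other lines of work are close to ours. Hadar, Liu, Polyanskiy and Shayevitz [14] found the sharp minimax risk for two parties that interactively estimate a correlation from unlimited samples. Ordentlich and Polyanskiy [15] found the distortion–rate function for products of independent Gaussian matrices under one-way compression. Su and El Gamal [16] and Yang, Grover and Kar [17] bounded the rates needed to compute linear functions of independent Gaussian sources over networks, and [17] showed that distortion accumulates along a tree. We know of no earlier exact solution of a multiterminal estimation problem with dependent observations, arbitrarily many nodes, positive rates and unrestricted interaction.

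We work in the model of [7], with independent Gaussian regressors and known statistics, and make three contributions.

(a) For a tree network with respect to which the noise is Markov, we find the optimal first-order MSD at all positive rates, for both estimation and slow tracking (Theorem 1). This covers the acyclic fields of [7] when communication follows the dependency tree. It also covers fields with cycles, such as lattices, whose sensors are grouped into a tree of clusters.

(b) For every field and network with one sensor per node, we bound the gain available at a node in terms of its own traffic. If the network contains the dependency graph, $O(\log(d/\epsilon))$ bits per link and sample recover all but a fraction $\epsilon$ of the information gain, where $d$ is the maximum dependency degree. This holds for every network size and condition number (Theorem 2).

(c) For every field on a tree network, we find the exponent at which the MSD approaches the centralized value as the rates grow (Theorem 3). The network need not contain the dependency graph.

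Section II describes the model and Section III the strategy. Section IV states the exact tradeoff, and Section V treats general fields. Section VI gives examples and Section VII concludes. The proofs are in the appendices.

## II. Gaussian Markov Random Fields and Rate-Limited Networks

There are $N$ sensors, partitioned among the nodes of a connected graph. A node sees the data of all its sensors. In [7] each node has one sensor. At time $k\ge1$, sensor $i$ observes $u_i[k]\in\mathbb R^M$ and

$$x_i[k]=u_i^T[k]\,\theta[k]+v_i[k].\tag{1}$$

**Assumption 1 (Data)** *The noise vectors $v[k]\sim\mathcal N(0,C)$ and the regressors $u_i[k]\sim\mathcal N(0,R_i)$ are mutually independent, and independent of the trajectory $\theta[\cdot]$. The matrices $C=\{c_{ij}\}\succ0$ and $R_i\succ0$ are known.*

The precision matrix is $B=\{b_{ij}\}=C^{-1}$. The dependency graph joins $i\ne j$ when $b_{ij}\ne0$.

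**Assumption 2 (Links)** *After each sampling instant, the nodes exchange bits according to a predetermined schedule. By every time $T$, link $e$ has carried at most $r_eT$ bits, counting both directions, where $r_e>0$.*

The *view* of a node consists of its data so far and the bits it has received. In a *strategy*, every transmitted bit and every estimate $\hat\theta_p[k]$ of a node $p$ is an arbitrary measurable function of that node's view. Our lower bounds are Bayesian, so they extend to randomized strategies by conditioning on the random seed.

We use two performance measures. For *estimation*, $\theta[k]=\theta$ lies in a fixed ball $\Theta$ of positive radius, and

$$\mathrm{MSD}_T=\inf_{\text{strategies}}\max_p\sup_{\theta\in\Theta}\mathbb E\|\hat\theta_p[T]-\theta\|^2.$$

For *tracking*, $\theta[k]=\gamma\theta[k-1]+\sigma\nu[k]$, where $\gamma=\sqrt{1-\sigma^2}$ and $\theta[0],\nu[1],\nu[2],\dots$ are independent $\mathcal N(0,I)$ vectors. Here

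$$\mathrm{MSD}_\sigma=\inf_{\text{strategies}}\max_p\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|\hat\theta_p[k]-\theta[k]\|^2.$$

The quantities of interest are

$$\mathsf M_1(r)=\lim_{T\to\infty}T\,\mathrm{MSD}_T,\qquad \mathsf M_{1/2}(r)=\lim_{\sigma\to0}\sigma^{-1}\mathrm{MSD}_\sigma.\tag{2}$$

Throughout, $\alpha\in\{1,\tfrac12\}$. Lower bounds on $\mathsf M_\alpha$ refer to the limit inferior and upper bounds to the limit superior. An equality therefore includes existence of the limit.

Let $y[k]=Bv[k]$. The score of the data at time $k$ and its covariance, the centralized Fisher information, are

$$s[k]=\sum_i u_i[k]\,y_i[k],\qquad J_c=\sum_i b_{ii}R_i.\tag{3}$$

A *cut* is a nonempty proper set $A$ of sensors that is a union of nodes. Write $\bar A$ for its complement, $r(A)$ for the total rate of the links crossing it, and $\kappa(A)=\operatorname{rank}B_{A\bar A}$. Factor

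$$B_{A\bar A}(B_{\bar A\bar A})^{-1}B_{\bar AA}=H_AH_A^T,$$

where $H_A$ has $\kappa(A)$ linearly independent columns. Since $\mathbb E\,yv^T=I$, we have $\mathbb E[y_A|v_A]=(C_{AA})^{-1}v_A$. The remainder is $B_{A\bar A}(v_{\bar A}-\mathbb E[v_{\bar A}|v_A])$, whose covariance is $H_AH_A^T$. Thus

$$y_A[k]=(C_{AA})^{-1}v_A[k]+H_Aw_A[k],\tag{4}$$

with $w_A[k]\sim\mathcal N(0,I)$ independent of $v_A[k]$. For a $\kappa(A)\times\kappa(A)$ matrix $D$, define

$$\mathcal L_A(D)=\sum_{i\in A}[H_ADH_A^T]_{ii}\,R_i.\tag{5}$$

This will be the information lost when $A$ learns $w_A$ with error covariance $D$. If $\kappa(A)=0$, we set $\mathcal L_A=0$ and $\det D=1$.

## III. Adaptation with Compressed Residuals

By (3), sensor $i$ can form its term of the score once it knows the scalar $y_i[k]$. This suggests spending the bits on $y_i[k]$ and keeping the regressors local.

A *whitening code* of length $n$ is a protocol whose input is $n$ samples of the noise alone, each node holding its own components. It uses strictly fewer than $nr_e$ bits on each link $e$. Its output $\hat y_i[k]$ is the conditional mean of $y_i[k]$ given the inputs and received bits of the node holding sensor $i$. Define

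$$\Delta_i=\frac1n\sum_{k=1}^n\mathbb E(y_i[k]-\hat y_i[k])^2,\qquad J=\sum_i(b_{ii}-\Delta_i)R_i.\tag{6}$$

That node knows $v_i$, so $\Delta_i\le b_{ii}-1/c_{ii}$ and $J\succ0$.

The noise is not observed, so the strategy in Table 1 runs the code on residuals. Time is divided into epochs $\ell=0,1,\dots$ of length $L$, a multiple of $n$. The symbol $[\cdot]_L$ denotes coordinatewise clipping to $[-L,L]$, followed by rounding to a multiple of $1/L$.

---

**Table 1: Whiten–adapt–combine strategy**

Set $\hat\theta_0=0$. For each epoch $\ell\ge1$:

1. *(Pilot step)* The node of sensor 1 sends to all nodes
$$\bar\theta_\ell=\Big[R_1^{-1}\frac1L\sum_{k\in\text{epoch }\ell-1}u_1[k]x_1[k]\Big]_L.$$
2. *(Whitening step)* The code is run on each block of $n$ residuals $x_i[k]-u_i^T[k]\bar\theta_\ell$, producing $\hat y_i[k]$.
3. *(Adaptation step)* Sensor $i$ accumulates $\psi_{i,\ell}=L^{-1}\sum_{k\in\text{epoch }\ell}u_i[k]\hat y_i[k]$.
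4. *(Combination step)* The vectors $[\psi_{i,\ell}]_L$ are relayed to all nodes, which compute
$$\check\theta_\ell=\bar\theta_\ell+J^{-1}\sum_i[\psi_{i,\ell}]_L,\qquad \hat\theta_\ell=(I-F_\ell)\hat\theta_{\ell-1}+F_\ell\check\theta_\ell.$$

Each node outputs its latest $\hat\theta_\ell$. For estimation, take $L\asymp T^{2/3}$ and $F_\ell=I/\ell$. For tracking, take $L\asymp\sigma^{-2/3}$ and $F_\ell=\sigma LJ^{1/2}$.

---

**Proposition 1 (Performance of the strategy)** *Under Assumptions 1 and 2, every whitening code gives $\mathsf M_\alpha(r)\le\operatorname{Tr}J^{-\alpha}$, with $J$ as in (6).*

**Proof.** See Appendix A. ∎

**Remark 1:** The vector $\check\theta_\ell$ is a one-step estimator in the sense of Le Cam [18, Ch. 5]. Local whitening was used in [19] to precondition data sent to a fusion center. Unlike the algorithms of [7], Table 1 combines across the whole network once per epoch. Steps 1 and 4 cost only $O(\log L)$ bits per epoch.

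## IV. Mean-Square Performance Limits

**Assumption 3 (Markov tree)** *The communication graph is a tree, and $b_{ij}=0$ unless sensors $i$ and $j$ belong to the same node or to adjacent nodes.*

Deleting a link from a tree leaves two *sides*, $A$ and $\bar A$. Let $\mathcal S$ be the family of all sides, two for each link, and define

$$\mathcal J(r)=\Big\{J_c-\sum_{A\in\mathcal S}\mathcal L_A(D_A):\ 0\prec D_A\preceq I,\ \ \det D_A\det D_{\bar A}\ge4^{-r(A)}\Big\}.\tag{7}$$

This is a compact convex set.

**Theorem 1 (Exact tradeoff)** *Under Assumptions 1–3, for $\alpha\in\{1,\frac12\}$,*

$$\mathsf M_\alpha(r)=\min_{J\in\mathcal J(r)}\operatorname{Tr}J^{-\alpha}.\tag{8}$$

*The lower bound holds even if only one prescribed node must produce an estimate.*

**Proof.** See Appendix B. ∎

The optimization over all interactive strategies thus reduces to a finite-dimensional convex program. As the rates grow, its value tends to the centralized value $\operatorname{Tr}J_c^{-\alpha}$.

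**Corollary 1 (One sensor per node)** *Under Assumptions 1–3 with one sensor per node, let $\rho_{ij}=c_{ij}/\sqrt{c_{ii}c_{jj}}$. Then $\mathsf M_\alpha(r)$ is the minimum of $\operatorname{Tr}J^{-\alpha}$ over*

$$J=\sum_i\frac{R_i}{c_{ii}}\Big[1+\sum_{j\sim i}\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\big(1-4^{-r_{j\to i}}\big)\Big],\tag{9}$$

*where $j\sim i$ ranges over the neighbors of $i$, and $r_{j\to i},r_{i\to j}\ge0$ sum to the rate of link $\{i,j\}$. If all $c_{ii}=c$ and all $R_i=R$, then*

$$\mathsf M_\alpha(r)=c^\alpha\operatorname{Tr}(R^{-\alpha})\Big[N+2\sum_e\frac{\rho_e^2}{1-\rho_e^2}(1-2^{-r_e})\Big]^{-\alpha}.\tag{10}$$

**Proof.** On a link of the tree, $b_{ij}=-c_{ij}/(c_{ii}c_{jj}-c_{ij}^2)$ [20]. For the side $A$ containing $i$, the only possibly nonzero entry of $H_AH_A^T$ is

$$b_{ij}^2\operatorname{Var}(v_j|v_i)=\frac{\rho_{ij}^2}{c_{ii}(1-\rho_{ij}^2)}.$$

By (15) below, these numbers sum over $j\sim i$ to $b_{ii}-1/c_{ii}$. Setting $D_A=4^{-r_{j\to i}}$ gives (9). In the symmetric case, convexity makes the equal split optimal. ∎

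**Remark 2:** If every link in Corollary 1 has rate at least $r_0$, the equal split gives $J\succeq(1-2^{-r_0})J_c$. Two bits per sample in each direction therefore bring the estimation MSD within $0.29$ dB of the centralized limit. This holds for every dimension, network size and strength of correlation.

**Remark 3:** The optimal code sends one message per block in each direction of each link, and that message depends only on the sender's residuals. Sending regressors, relaying data and further interaction bring no first-order improvement.

## V. Extension to General Fields

We now drop Assumption 3. With one sensor per node, put

$$g_i=b_{ii}-1/c_{ii}\ge0,\qquad J(\epsilon)=J_c-\sum_i\epsilon_ig_iR_i.$$

Here $g_iR_i$ is the information that sensor $i$ gains from the correlation, and $\epsilon_i$ is the fraction of it that is lost. Let $d_i$ be the degree of $i$ in the dependency graph.

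**Theorem 2 (Arbitrary dependency graphs)** *Let Assumptions 1 and 2 hold, with one sensor per node.*

*(a) On every network, $\mathsf M_\alpha(r)\ge\operatorname{Tr}J(\epsilon)^{-\alpha}$ with $\epsilon_i=4^{-r(\{i\})}$.*

*(b) Let $q\ge1$ be an integer. If every dependency edge is a link of rate greater than $2q$, then $\mathsf M_\alpha(r)\le\operatorname{Tr}J(\epsilon)^{-\alpha}$ with $\epsilon_i=\min\{1,\,11\,d_i\,q\,4^{-q}\}$. A whitening code of length one suffices.*

**Proof.** See Appendix C. ∎

The next result requires no relation between the communication and dependency graphs.

**Theorem 3 (Cut-rank exponent)** *Let Assumptions 1 and 2 hold, and suppose that some cut has $\kappa(A)>0$. Put*

$$\chi=\min_{A:\,\kappa(A)>0}\frac{r(A)}{\kappa(A)}.$$

*There is $c_1>0$ such that, for all large $t$,*

$$\mathsf M_\alpha(tr)-\operatorname{Tr}J_c^{-\alpha}\ge c_12^{-t\chi}.$$

*If the communication graph is a tree, the left side is also at most $c_2\,t\,2^{-t\chi}$. The constants may depend on the model and on $r$, but not on $t$.*

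**Proof.** See Appendix D. ∎

**Remark 4:** On a tree network, a link must carry a number of precise real values equal to the rank of its cut in each direction, however many dependency edges cross it. For example, equicorrelated noise with nonzero correlation has a complete dependency graph, but all its cuts have rank one. On any tree it has the same exponent as a Markov field whose dependency graph is that tree.

## VI. Numerical Examples

The examples below evaluate the preceding results. They are not simulations.

*Example – An acyclic field:* Take 20 identical sensors on a tree, with correlation $0.9$ and rate $r_0$ on every link. By (10), the optimal estimation MSD improves on its low-rate limit by the factor $1+8.1(1-2^{-r_0})$.

| $r_0$ (bits per sample, both directions) | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Gain (dB) | 5.28 | 7.03 | 8.50 | 9.34 | 9.59 |

The tracking gains in dB are half of these.

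*Example – A lattice field:* Take a nearest-neighbor field on a rectangular grid. If each row is one node and consecutive rows are linked, Assumption 3 holds. When all $R_i$ are equal, (8) separates over the links. Each link performs reverse water-filling on the eigenvalues of $H_A^TH_A$ and $H_{\bar A}^TH_{\bar A}$.

Suppose instead that each sensor is a node and each grid edge is a link of rate $r_0$. A straight cut has rank equal to its number of links. Theorems 2(b) and 3 then place the excess MSD between constant multiples of $2^{-r_0}$ and $r_02^{-r_0}$ for large $r_0$.

## VII. Conclusions

We have determined the first-order limits of estimation and slow tracking on a rate-limited tree network with Markov Gaussian noise and independent Gaussian regressors. The loss of Fisher information is a sum over the links, and compressing residuals with side information attains every term. For other fields and networks we have given bounds, whose high-rate exponent is tight on every tree network.

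The exact constant for communication graphs with cycles remains open. Like [7], we have assumed known statistics. We have also not determined the cost of limiting the block and epoch lengths.

## Appendix A: Proof of Proposition 1

The code is fixed, and constants may depend on it. It leaves spare rate on every link, so Assumption 2 holds for large $L$.

*One block.* Suppose the code receives the inputs $v_i[k]+u_i^T[k]\delta[k]$, for deterministic vectors $\delta[1],\dots,\delta[n]$. Let $\Psi=\sum_{i,k}u_i[k]\hat y_i[k]$. When $\delta=0$, the outputs are independent of the regressors, have finite moments of all orders, and satisfy $\mathbb E\,\hat y_i[k]y_i[k]=\mathbb E\,\hat y_i[k]^2$. Hence

$$\mathbb E_0\Psi=0,\qquad \mathbb E_0\Psi\Psi^T=nJ=\sum_{k=1}^nG_k,\qquad G_k:=\mathbb E_0\Psi s^T[k].$$

Let $U[k]$ have rows $u_i^T[k]$. Relative to $\delta=0$, the joint law of the regressors and inputs has density

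$$\exp\sum_k\Big(\delta^T[k]s[k]-\tfrac12\delta^T[k]U^T[k]BU[k]\delta[k]\Big).$$

The entries of $s[k]$ are quadratic forms in Gaussian variables, so they have exponential moments near zero. By Taylor's formula, there is $\delta_0>0$ such that, for $\max_k\|\delta[k]\|\le\delta_0$, this density equals $1+\sum_k\delta^T[k]s[k]$ up to an $L^2$ error $O(\sum_k\|\delta[k]\|^2)$. Cauchy–Schwarz gives

$$\mathbb E_\delta\Psi=\sum_kG_k\delta[k]+O\Big(\sum_k\|\delta[k]\|^2\Big),\qquad \operatorname{Cov}_\delta\Psi=nJ+O\Big(\sum_k\|\delta[k]\|\Big).\tag{11}$$

It also bounds the fourth moments of $u_i[k]\hat y_i[k]$ uniformly.

*One epoch.* Write $\|X\|_{(m)}=(\mathbb E\|X\|^m)^{1/m}$. In both problems, for every $m$ and $|k-k'|\le2L$,

$$\|\theta[k]\|_{(m)}=O(1),\qquad \|\theta[k]-\theta[k']\|_{(m)}=O(1/L).\tag{12}$$

For tracking this uses $\sigma\sqrt L\asymp1/L$. Also, $\|[x]_L-x\|=O((1+\|x\|^2)/L)$.

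Let $\mathcal F_\ell$ be generated by the whole trajectory and the data through epoch $\ell$. Let $\theta_\ell$ be the parameter at the end of epoch $\ell$, and put $\delta[k]=\theta[k]-\bar\theta_\ell$ within that epoch. Given the trajectory, the vectors $R_1^{-1}u_1[k]x_1[k]-\theta[k]$ are independent and centered. The Marcinkiewicz–Zygmund inequality and (12) give $\|\delta[k]\|_{(m)}=O(L^{-1/2})$ for every $m$. Taking $m=10$, the event

$$\mathcal E=\{\max_k\|\delta[k]\|\le\delta_0\}\in\mathcal F_{\ell-1}$$

fails with probability $O(L^{-4})$. Define

$$\zeta_\ell=1_{\mathcal E}\,J^{-1}\sum_i\big(\psi_{i,\ell}-\mathbb E[\psi_{i,\ell}|\mathcal F_{\ell-1}]\big),\qquad \beta_\ell=\check\theta_\ell-\theta_\ell-\zeta_\ell.$$

We claim that

$$\mathbb E[\zeta_\ell|\mathcal F_{\ell-1}]=0,\qquad \mathbb E\,\zeta_\ell\zeta_\ell^T=\frac{J^{-1}}L+O(L^{-3/2}),\qquad \|\beta_\ell\|_{(2)}=O(1/L).\tag{13}$$

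The blocks are independent given $\mathcal F_{\ell-1}$, so the first two statements follow from (11). Extend $G_k$ periodically, so that its average over an epoch is $J$. On $\mathcal E$,

$$\beta_\ell=\frac{J^{-1}}L\sum_kG_k(\theta[k]-\theta_\ell)+O\Big(\frac1L\sum_k\|\delta[k]\|^2\Big)+J^{-1}\sum_i\big([\psi_{i,\ell}]_L-\psi_{i,\ell}\big),$$

and each term is $O(1/L)$ in $L^2$. Off $\mathcal E$, we have $\zeta_\ell=0$ and $\|\check\theta_\ell\|=O(L)$, so the contribution is again $O(1/L)$. This proves (13).

*Estimation.* The output averages $(1+o(1))T/L$ of the vectors $\check\theta_\ell$. By (13), the average of the $\zeta_\ell$ has mean square $(\operatorname{Tr}J^{-1}+o(1))/T$. The average of the $\beta_\ell$ has $L^2$ norm $O(T^{-2/3})=o(T^{-1/2})$. Both statements are uniform on $\Theta$.

*Tracking.* Write $\theta_\ell=\gamma^L\theta_{\ell-1}+\nu_\ell$, where the $\nu_\ell$ are independent with covariance $(1+o(1))\sigma^2LI$. With $F=\sigma LJ^{1/2}$, the error $\tilde\theta_\ell=\hat\theta_\ell-\theta_\ell$ satisfies

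$$\tilde\theta_\ell=(I-F)\tilde\theta_{\ell-1}+\big\{F\zeta_\ell-(I-F)\nu_\ell\big\}+\big\{F\beta_\ell+(1-\gamma^L)(I-F)\theta_{\ell-1}\big\}.\tag{14}$$

The first brace is an uncorrelated sequence with covariance $\sigma^2L(2I+o(1))$. Its steady-state contribution to the mean square is

$$(2+o(1))\,\sigma^2L\operatorname{Tr}(2F-F^2)^{-1}=(1+o(1))\,\sigma\operatorname{Tr}J^{-1/2}.$$

The second brace has $L^2$ norm $O(\sigma)$, so its accumulated contribution has norm $O(1/L)=o(\sqrt\sigma)$. By (12), holding the estimate for one epoch adds another $O(1/L)$. ∎

## Appendix B: Proof of Theorem 1

### A. Achievability

Fix a node $p$. For each link at $p$, take the side $A$ that contains $p$. Only the rows of $H_A$ belonging to $p$ can be nonzero. By the Markov property, $w_A$ is a linear function of the noise at the neighboring node, minus a linear function of $v_p$. The branches at $p$ are independent given $v_p$. Hence these vectors $w_A$ are independent of each other and of $v_p$, and

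$$y_p=(C_{pp})^{-1}v_p+\sum_A[H_Aw_A]_p.\tag{15}$$

Since $\operatorname{Var}y_i=b_{ii}$, it follows that every matrix in $\mathcal J(r)$ is positive definite.

We use the Gaussian Wyner–Ziv theorem [21] in the following form. Let $X[k]=Y[k]+w[k]$, where $Y$ and $w$ are independent i.i.d. centered Gaussian sequences and $\operatorname{Var}w[k]=1$. For $t\ge0$, $\varepsilon>0$ and all large $n$, one can encode $n$ samples of $X$ into at most $n(t+\varepsilon)$ bits so that a decoder knowing $Y$ has average squared error at most $4^{-t}+\varepsilon$.

Take feasible matrices $D_A$ in (7), and rotate the columns of each $H_A$ so that $D_A=\operatorname{diag}(4^{-t_l})$. The neighbor encodes its linear function for the $l$th component of $w_A$ with $t=(1-\eta)t_l$. Given $\eta\in(0,1)$, a small enough $\varepsilon$ keeps every link strictly below its rate.

Node $p$ estimates each component by its conditional mean given $v_p$ and the corresponding message. Given $v_p$, the errors for different components and links are independent and centered. By (15),

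$$\Delta_i\le\sum_{A\in\mathcal S:\,i\in A}[H_AD_AH_A^T]_{ii}+o(1)\qquad(\eta,\varepsilon\to0).$$

Proposition 1 now gives the upper bound in (8).

### B. Information lost across one cut

This subsection does not use Assumption 3.

**Lemma 1.** *Let $K,Q\succ0$ be block matrices with the same number of diagonal blocks. There are matrices $0\prec K_k\preceq K_{kk}$ and $0\prec Q_k\preceq Q_{kk}$, with $\prod_k\det K_k=\det K$ and $\prod_k\det Q_k=\det Q$, such that every conformable $V=\operatorname{diag}(V_k)$ satisfies*

$$\operatorname{Tr}(KVQV^T)\ge\sum_k\operatorname{Tr}(K_kV_kQ_kV_k^T).$$

**Proof.** Take Cholesky factorizations $K=XX^T$ and $Q=YY^T$, with $X$ upper and $Y$ lower triangular. Put $K_k=X_{kk}X_{kk}^T$ and $Q_k=Y_{kk}Y_{kk}^T$. The left side equals $\|X^TVY\|_F^2$, and the diagonal blocks of $X^TVY$ are $X_{kk}^TV_kY_{kk}$. ∎

Fix a strategy, a horizon $T$ and the trajectory. Symbols without a time index now collect the times $1,\dots,T$. The data of a cut $A$ are equivalent to $z_A=(u_A,v_A)$. Let $\Pi$ be the string of all bits that cross the cut.

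We need the rectangle property of protocols [22]. For a string $\pi$, run the nodes in $A$ with their incoming bits read from $\pi$. Let $\mathcal R_A(\pi)$ be the set of $z_A$ for which their outgoing bits agree with $\pi$. Induction along the schedule gives

$$\{\Pi=\pi\}=\{z_A\in\mathcal R_A(\pi)\}\cap\{z_{\bar A}\in\mathcal R_{\bar A}(\pi)\}.\tag{16}$$

The same holds for a partition into more parts, with each part's set depending only on the bits at its own boundary. The view of any node in $A$ is a function of $(z_A,\Pi)$. Since $u_A$ is independent of $(v_A,z_{\bar A})$, (16) implies that

$$u_A\ \text{ and }\ z_{\bar A}\ \text{ are independent given }(v_A,\Pi).\tag{17}$$

Write $\dot X=X-\mathbb E[X|v_A,\Pi]$. For deterministic $a_1,\dots,a_T\in\mathbb R^M$, define

$$S=\sum_ka_k^Ts[k],\qquad \Phi_A=\sum_k\sum_{i\in A}a_k^T\dot u_i[k]\,\dot y_i[k].$$

With $\mathsf I$ denoting mutual information in bits, put

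$$T\iota_A=\mathsf I(u_A;\Pi|v_A)+\mathsf I(v_{\bar A};\Pi|v_A).$$

**Lemma 2.**

*(i) $\Phi_A$ is orthogonal to all square-integrable functions of $(z_A,\Pi)$, and to all those of $(v_A,z_{\bar A},\Pi)$. Moreover, $\mathbb E\,S\Phi_A=\mathbb E\,\Phi_A^2$.*

*(ii) There are symmetric matrices $\Gamma_A[k]$, not depending on the $a_k$, such that $\mathbb E\,\Phi_A^2\ge\sum_ka_k^T\Gamma_A[k]a_k$.*

*(iii) For every $W\succ0$ there is $0\prec D\preceq I$ with $\det D\ge4^{-\iota_A}$ and*

$$\frac1T\sum_k\operatorname{Tr}(W\Gamma_A[k])\ge\operatorname{Tr}(W\mathcal L_A(D)).$$

*(iv) $\iota_A+\iota_{\bar A}\le r(A)$.*

**Proof.** (i) Given $(z_A,\Pi)$, the factor $\dot u_A$ is known and $\dot y_A$ has mean zero, by (17). Given $(v_A,z_{\bar A},\Pi)$, the roles are reversed. This proves both orthogonality statements. For $i\in A$, at each time,

$$u_iy_i-\dot u_i\dot y_i=\dot u_i\,\mathbb E[y_i|v_A,\Pi]+\mathbb E[u_i|v_A,\Pi]\,y_i.$$

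The first term is a function of $(z_A,\Pi)$. The second term, and all terms $u_jy_j$ with $j\in\bar A$, are functions of $(v_A,z_{\bar A},\Pi)$. Thus $S-\Phi_A$ is orthogonal to $\Phi_A$.

(ii) If $\kappa(A)=0$, take $\Gamma_A[k]=0$, and (iii) is trivial. Otherwise, let $\tilde u[k]$ stack the vectors $R_i^{-1/2}u_i[k]$, $i\in A$. Put

$$V(a)=\operatorname{diag}\{R_i^{1/2}a\}_{i\in A}\,H_A,\qquad K=\operatorname{Cov}(\tilde u|v_A,\Pi),\qquad Q=\operatorname{Cov}(w_A|v_A,\Pi).$$

The matrix $V(a)$ has size $M|A|\times\kappa(A)$. By (4), $\dot y_A[k]=H_A\dot w_A[k]$. Hence (17) gives

$$\mathbb E\,\Phi_A^2=\mathbb E\operatorname{Tr}(KVQV^T),\qquad V=\operatorname{diag}\{V(a_k)\}_k.$$

Both $\tilde u$ and $w_A$ are standard Gaussian and independent of $v_A$, so $\mathbb EK\preceq I$ and $\mathbb EQ\preceq I$. The Gaussian law maximizes entropy for a given covariance. Therefore

$$-\mathbb E\log_4\det K\le\mathsf I(u_A;\Pi|v_A),\qquad -\mathbb E\log_4\det Q\le\mathsf I(v_{\bar A};\Pi|v_A).\tag{18}$$

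In particular, $K,Q\succ0$ almost surely. All logarithms below are integrable, by (18) and the bounds on the means. Apply Lemma 1 with blocks indexed by time, and define

$$a^T\Gamma_A[k]a=\mathbb E\operatorname{Tr}\big(K_kV(a)Q_kV(a)^T\big).$$

This proves (ii). Note that $\mathbb EK_k\preceq I$ and $\mathbb EQ_k\preceq I$.

(iii) Write $W=\sum_mf_mf_m^T$ and $\Omega=\operatorname{diag}\{\operatorname{Tr}(WR_i)\}_{i\in A}$. Rotating the columns of $H_A$, and the $Q_k$ with them, leaves $\Gamma_A[k]$ and the claim unchanged. We may therefore assume that

$$\Lambda:=\sum_mV(f_m)^TV(f_m)=H_A^T\Omega H_A$$

is diagonal, with entries $\lambda_l>0$. Put $Z_m=V(f_m)\Lambda^{-1/2}$, so that $\sum_mZ_m^TZ_m=I$. Since $H_A\Lambda^{-1}H_A^T\preceq\Omega^{-1}$, we also have

$$\sum_mZ_mZ_m^T\preceq\operatorname{diag}\Big\{\frac{R_i^{1/2}WR_i^{1/2}}{\operatorname{Tr}(WR_i)}\Big\}_{i\in A}\preceq I.\tag{19}$$

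Let $\bar K_k=\sum_mZ_m^TK_kZ_m$. Then $\mathbb E\bar K_k\preceq I$ and

$$\operatorname{Tr}(W\Gamma_A[k])=\mathbb E\operatorname{Tr}(\bar K_k\Lambda^{1/2}Q_k\Lambda^{1/2}).\tag{20}$$

For a unit vector $x$, the number $x^T\bar K_kx$ is a weighted average of the eigenvalues of $K_k$. Apply concavity of the logarithm and sum over an eigenbasis of $\bar K_k$ to obtain

$$\ln\det\bar K_k\ge\operatorname{Tr}\Big((\ln K_k)\sum_mZ_mZ_m^T\Big).$$

Now $\mathbb E\ln K_k\preceq\mathbb EK_k-I\preceq0$. Together with (19), this gives

$$\mathbb E\ln\det\bar K_k\ge\mathbb E\ln\det K_k.\tag{21}$$

Apply Lemma 1 to (20) with scalar blocks. It provides positive random variables $\xi_{kl},\xi'_{kl}$, each of mean at most one. Their products over $l$ are $\det\bar K_k$ and $\det Q_k$, respectively, and

$$\operatorname{Tr}(W\Gamma_A[k])\ge\sum_l\lambda_l\,\mathbb E\,\xi_{kl}\xi'_{kl}.$$

Let $D$ be diagonal with $\ln D_{ll}=T^{-1}\sum_k\mathbb E\ln(\xi_{kl}\xi'_{kl})$. Jensen's inequality, applied to each factor separately, gives $D_{ll}\le1$. Applied to the products, it gives

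$$\frac1T\sum_k\operatorname{Tr}(W\Gamma_A[k])\ge\sum_l\lambda_lD_{ll}=\operatorname{Tr}(W\mathcal L_A(D)).$$

Finally, (18) and (21) give $\det D\ge4^{-\iota_A}$.

(iv) Given $z_{\bar A}$, each bit sent by $\bar A$ is determined by the earlier bits of $\Pi$. So the number of bits sent by $A$ is at least

$$\mathsf I(z_A;\Pi|z_{\bar A})=\mathsf I(v_A;\Pi|z_{\bar A})+\mathsf I(u_A;\Pi|v_A,z_{\bar A})\ge\mathsf I(v_A;\Pi|v_{\bar A})+\mathsf I(u_A;\Pi|v_A).$$

The inequality holds because $u_A$, $u_{\bar A}$ and $v$ are independent. Adding the corresponding inequality for $\bar A$ proves (iv). ∎

### C. The losses add over the tree

Let $\mathcal K$ be a compact convex set of positive definite matrices. Say that $\mathcal K$ *dominates* the network if the following holds. For every strategy, horizon $T$, trajectory and node, with view $\mathcal V$ at time $T$, there are symmetric matrices $J_1,\dots,J_T$ such that

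$$\mathbb E\big(\mathbb E[S|\mathcal V]\big)^2\le\sum_ka_k^TJ_ka_k,\qquad \frac1T\sum_k\operatorname{Tr}(WJ_k)\le\max_{J\in\mathcal K}\operatorname{Tr}(WJ)\tag{22}$$

for all $a_k$ and all $W\succ0$. The first inequality forces $J_k\succeq0$.

**Lemma 3.** *Under Assumption 3, $\mathcal J(r)$ dominates the network.*

**Proof.** The argument parallels the accumulation of distortion in [17], but must allow for dependent data and interaction. Root the tree at the estimating node, and number the nodes so that parents precede children. Let $\mathcal G_m$ be generated by the views of nodes $1,\dots,m$, and let $S_m=\mathbb E[S|\mathcal G_m]$. This martingale starts at $\mathbb E[S|\mathcal V]$ and ends at $S$. Hence

$$\sum_ka_k^TJ_ca_k-\mathbb E\big(\mathbb E[S|\mathcal V]\big)^2=\sum_{m\ge2}\mathbb E(S_m-S_{m-1})^2.\tag{23}$$

Fix $m\ge2$. Let $\bar A$ be the subtree rooted at $m$, and let $\Pi$ be the bits on the link from $m$ to its parent. Nodes $1,\dots,m-1$ lie in $A$, so $S_{m-1}$ is a function of $(z_A,\Pi)$.

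Removing nodes $1,\dots,m$ leaves subtrees $\mathcal T_j$. Each is attached to a single node $p_j\le m$ by a link whose bits we call $\Pi_j$. By Assumption 3,

$$S=S^{(0)}(z_1,\dots,z_m)+\sum_jS^{(j)}(z_{p_j},z_{\mathcal T_j}).$$

Given $z_1,\dots,z_m$, the $z_{\mathcal T_j}$ are independent, and the law of each depends only on $v_{p_j}$. By the rectangle property, conditioning further on $\mathcal G_m$ restricts that law to $\mathcal R_{\mathcal T_j}(\Pi_j)$. Thus $\mathbb E[S^{(j)}|\mathcal G_m]$ is a function of $(z_{p_j},\Pi_j)$ alone.

Consider the terms of

$$S-S_m=\sum_j\big(S^{(j)}-\mathbb E[S^{(j)}|\mathcal G_m]\big).$$

If $p_j=m$, both $p_j$ and $\mathcal T_j$ lie in $\bar A$, and the term is a function of $(z_{\bar A},\Pi)$. Otherwise both lie in $A$, and the term is a function of $(z_A,\Pi)$. Consequently

$$S_m-S_{m-1}=S-f(z_A,\Pi)-g(z_{\bar A},\Pi)$$

for some square-integrable $f$ and $g$.

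By Lemma 2(i), this increment has inner product $\mathbb E\,\Phi_A^2$ with $\Phi_A$, and $\mathbb E\,\Phi_{\bar A}^2$ with $\Phi_{\bar A}$. These two variables are orthogonal, because $\Phi_{\bar A}$ is a function of $(v_A,z_{\bar A},\Pi)$. Bessel's inequality gives

$$\mathbb E(S_m-S_{m-1})^2\ge\mathbb E\,\Phi_A^2+\mathbb E\,\Phi_{\bar A}^2.$$

Every link occurs exactly once in (23). By Lemma 2(ii)–(iv), the matrices $J_k=J_c-\sum_{A\in\mathcal S}\Gamma_A[k]$ satisfy (22). ∎

### D. From information to mean-square deviation

**Lemma 4.** *If $\mathcal K$ dominates the network, then $\mathsf M_\alpha(r)\ge\min_{J\in\mathcal K}\operatorname{Tr}J^{-\alpha}$, and this bound holds at each node separately.*

**Proof.** We use the van Trees argument [23]. Let $J_*$ be a minimizer and put $P=J_*^{-\alpha}$. Differentiating along segments of $\mathcal K$ gives

$$\operatorname{Tr}(J_*^{-\alpha-1}J)\le\operatorname{Tr}P\qquad\text{for all }J\in\mathcal K.\tag{24}$$

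We may assume that the estimates are square integrable.

*Estimation.* Give $\theta$ a density $f$ such that $\sqrt f$ is smooth and supported in $\Theta$. The gradient of the log posterior, given all the data, is $\sum_ks[k]+\nabla\ln f$. Integration by parts yields

$$\operatorname{Tr}P=\mathbb E\Big[(\hat\theta-\theta)^TP\Big(\sum_ks[k]+\nabla\ln f(\theta)\Big)\Big].$$

In this identity we may replace $P\sum_ks[k]$ by its conditional mean given $(\theta,\mathcal V)$. That mean is centered given $\theta$. Its second moment is at most $T\operatorname{Tr}P$, by (24) and by (22) applied to the columns of $P$. Cauchy–Schwarz gives

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{(\operatorname{Tr}P)^2}{T\operatorname{Tr}P+\mathbb E\|P\nabla\ln f\|^2},$$

which proves the case $\alpha=1$.

*Tracking.* For small $\sigma$, put $Y=I-\sigma P^{-1}$ and $h_l=PY^l$. Then

$$W:=\sum_{l\ge0}h_l^2=\frac{P^3}{2\sigma}+O(1).$$

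For $t\le T$, let $f_t$ be the density of $\theta[0],\dots,\theta[t]$, and set

$$X_t=\sum_{k=1}^th_{t-k}\,s[k],\qquad N_t=\sum_{k=1}^th_{t-k}\nabla_{\theta[k]}\ln f_t.$$

The estimate $\hat\theta[t]$ depends only on data up to time $t$. Integration by parts in the Gaussian posterior given those data yields

$$\operatorname{Tr}P=\mathbb E\big[(\hat\theta[t]-\theta[t])^T(X_t+N_t)\big].\tag{25}$$

We may replace $X_t$ by its conditional mean $\bar X_t$ given the trajectory and the view at time $T$. It is centered given the trajectory, hence orthogonal to $N_t$. For each trajectory, (22) and (24) bound the conditional expectation of $\sum_t\|\bar X_t\|^2$ by

$$\sum_{t\le T}\sum_{k\le t}\operatorname{Tr}(h_{t-k}^2J_k)\le\sum_k\operatorname{Tr}(WJ_k)\le T\Big(\frac{\operatorname{Tr}P}{2\sigma}+O(1)\Big).$$

Next, $\sigma\nabla_{\theta[k]}\ln f_t=-\nu[k]+\gamma\nu[k+1]1_{\{k<t\}}$, so

$$-\sigma N_t=h_{t-1}\nu[1]+\sum_{k=2}^th_{t-k}(I-\gamma Y)\nu[k].$$

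Since $I-\gamma Y=\sigma P^{-1}+O(\sigma^2)$,

$$\lim_{t\to\infty}\mathbb E\|N_t\|^2=\sigma^{-2}\operatorname{Tr}\big(W(I-\gamma Y)^2\big)=\frac{\operatorname{Tr}P}{2\sigma}+O(1).$$

Average (25) over $t\le T$, apply Cauchy–Schwarz, and let $T\to\infty$. The $O(1)$ terms do not depend on the strategy, so

$$(\operatorname{Tr}P)^2\le\mathrm{MSD}_\sigma\big(\sigma^{-1}\operatorname{Tr}P+O(1)\big).$$

This proves the case $\alpha=\frac12$. ∎

Lemmas 3 and 4 give the lower bound in (8) and complete the proof of Theorem 1.

## Appendix C: Proof of Theorem 2

(a) Apply Lemma 2 to each cut $\{i\}$, whose crossing bits we call $\Pi_i$. For $j\ne i$, the variable $\Phi_{\{j\}}$ is a function of $v$ and the view of $j$. It is therefore a function of $(v_i,z_{\overline{\{i\}}},\Pi_i)$, and so the $\Phi_{\{i\}}$ are mutually orthogonal. By Lemma 2(i), each is also orthogonal to $\mathbb E[S|\mathcal V]$, whichever node has the view $\mathcal V$. Bessel's inequality gives

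$$\mathbb E\big(S-\mathbb E[S|\mathcal V]\big)^2\ge\sum_i\mathbb E\,\Phi_{\{i\}}^2.$$

By (4), $\mathcal L_{\{i\}}(D)=Dg_iR_i$, and Lemma 2(iv) gives $\iota_{\{i\}}\le r(\{i\})$. Thus (22) holds with $J_k=J_c-\sum_i\Gamma_{\{i\}}[k]$ and $\mathcal K=\{J(\epsilon)\}$. Lemma 4 applies.

(b) We use modulo-sum coding, following Körner and Marton [24] and Krithivasan and Pradhan [25]. By Proposition 1 it suffices to obtain $\Delta_i\le\epsilon_ig_i$. This is automatic if $g_i=0$ or $\epsilon_i=1$. Assume therefore that $g_i>0$ and $11d_iq4^{-q}<1$. Then $d_i\ge1$ and $q\ge3$.

Node $i$ needs the standard Gaussian variable

$$w=\frac{y_i-v_i/c_{ii}}{\sqrt{g_i}}=\sqrt{g_i}\,v_i+\sum_{j\ne i}\frac{b_{ij}v_j}{\sqrt{g_i}}.$$

Put $a=4\sqrt q$ and $\tau=2a\,2^{-q}$. Each dependency neighbor $j$ rounds its summand to the nearest point of $\tau\mathbb Z+o_j$, and sends the integer index modulo $2^q$. Node $i$ adds the corresponding points to its own summand and reduces the sum modulo $2a$ into $[-a,a)$. The result $\hat w$ is the reduction of $X=w+\xi$, where $\xi$ is the sum of the rounding errors.

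First let the offsets $o_j$ be independent and uniform on $[0,\tau)$. The rounding errors are then independent, uniform on $[-\tau/2,\tau/2]$, and independent of $w$. Hence

$$\mathbb E\,\xi^2=\tfrac{16}3d_iq4^{-q}\le1.$$

The inequality $\sinh x/x\le e^{x^2/6}$ gives $\mathbb E\,e^{\lambda X}\le e^{\lambda^2}$, so $\Pr(|X|\ge x)\le2e^{-x^2/4}$. Integrating,

$$\mathbb E\big[X^21_{\{|X|\ge a\}}\big]\le2(a^2+4)e^{-a^2/4}.$$

The reduction changes $X$ by at most $2|X|1_{\{|X|\ge a\}}$. For $q\ge3$ we obtain

$$\mathbb E(\hat w-w)^2\le\tfrac{32}3d_iq4^{-q}+16(16q+4)e^{-4q}\le11d_iq4^{-q}.$$

Some deterministic offsets do at least as well, and we fix them separately for each receiving node. The conditional mean has no larger error than $\hat w$, so $\Delta_i\le\epsilon_ig_i$. Each dependency link carries $2q$ bits per sample at most. ∎

## Appendix D: Proof of Theorem 3

*Lower bound.* Let $A$ attain $\chi$, and write $\kappa=\kappa(A)$. Merge $A$ into one node and $\bar A$ into another, joined by a link of rate $tr(A)$. This network can simulate the original one and satisfies Assumption 3.

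Let $D_A,D_{\bar A}$ be optimal for it in Theorem 1. By convexity of $J\mapsto\operatorname{Tr}J^{-\alpha}$, the excess MSD is at least

$$\alpha\operatorname{Tr}\Big(J_c^{-\alpha-1}\big[\mathcal L_A(D_A)+\mathcal L_{\bar A}(D_{\bar A})\big]\Big)\ge c\,(\operatorname{Tr}D_A+\operatorname{Tr}D_{\bar A}).$$

Here $c>0$ because $H_A$ and $H_{\bar A}$ have full column rank. The $2\kappa$ eigenvalues of $D_A$ and $D_{\bar A}$ have product at least $4^{-tr(A)}$. By the arithmetic–geometric mean inequality, their sum is at least $2\kappa\,2^{-t\chi}$.

*Upper bound.* We adapt the recursion used to multiply by hierarchically semiseparable matrices [26]. For a side $A$, let $\mu_A=E_Av_A$, where the $\kappa(A)$ rows of $E_A$ form a basis of the row space of $B_{\bar AA}$. This is the message that leaves $A$.

Let $p$ be the endpoint in $A$ of the link, and let $A_1,A_2,\dots$ be the subtrees left when $p$ is removed from $A$. Since $\bar A\subset\bar A_l$, the vector $B_{\bar AA_l}v_{A_l}$ is a linear function of $\mu_{A_l}$. Hence $\mu_A$ is a linear function of $v_p$ and the $\mu_{A_l}$. For the same reason, $y_p$ is a linear function of $v_p$ and all the messages entering $p$. One inward and one outward sweep therefore compute $y$.

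Now send each coordinate of each message with $q=\lceil t\chi/2\rceil-1$ bits. A link then uses $2\kappa(A)q<tr(A)$ bits per sample. Use a clipped uniform quantizer on $[-a,a]$, with $a=c'\sqrt q$. If a coordinate has exact value $\mu$ and computed value $\mu'$, its error after quantization is at most

$$|\mu'-\mu|+(|\mu|-a)_++a2^{-q}.$$

Each $\mu$ is Gaussian with a variance that does not depend on $t$. For a large enough constant $c'$, the middle term is $O(2^{-q})$ in $L^2$. Induction along the sweeps gives

$$\Delta_i=O(q4^{-q})=O(t2^{-t\chi}).$$

Proposition 1 and the smoothness of $\operatorname{Tr}J^{-\alpha}$ near $J_c$ complete the proof. ∎

## References

[1] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[2] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," arXiv:1206.3728, 2012.

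[3] S. Kar, J. M. F. Moura, and H. V. Poor, "Distributed linear parameter estimation: Asymptotically efficient adaptive strategies," arXiv:1109.4960, 2011.

[4] M. O. Sayin and S. S. Kozat, "Compressive diffusion strategies over distributed networks for reduced communication load," arXiv:1402.1072, 2014.

[5] A. K. Sahu, D. Jakovetić, and S. Kar, "Communication optimality trade-offs for distributed estimation," arXiv:1801.04050, 2018.

[6] D. Gan, S. Chen, and Y. Wang, "Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters," arXiv:2610.39229, 2026.

[7] P. Di Lorenzo, "Diffusion adaptation strategies for distributed estimation over Gaussian Markov random fields," *IEEE Trans. Signal Process.*, vol. 62, no. 21, pp. 5748–5760, 2014.

[8] Z. Zhang and T. Berger, "Estimation via compressed information," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

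[9] R. Ahlswede and M. V. Burnashev, "On minimax estimation in the presence of side information about remote data," *Ann. Statist.*, vol. 18, 1990.

[10] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[11] S. Amari, "On optimal data compression in multiterminal statistical inference," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782, 2014.

[13] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM STOC*, 2019.

[15] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

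[16] H.-I. Su and A. El Gamal, "Distributed lossy averaging," arXiv:0901.4134, 2009.

[17] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network function computation: Information dissipation and sequential reverse water-filling," arXiv:1601.06224, 2016.

[18] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[19] Swarnendu Kar, P. K. Varshney, and H. Chen, "Spatial whitening framework for distributed estimation," arXiv:1205.6925, 2012.

[20] A. Anandkumar, L. Tong, and A. Swami, "Detection of Gauss–Markov random fields with nearest-neighbor dependency," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[21] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Information and Control*, vol. 38, 1978.

[22] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

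[23] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[24] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[25] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[26] S. Chandrasekaran, M. Gu, and T. Pals, "A fast ULV decomposition solver for hierarchically semiseparable representations," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.
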